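# Reinforcement Learning with Payoff Shocks: Threats and Cartels

Claude

*Autonomous unpublished manuscript*

**Abstract.** I characterize the long-run play of any number of memoryless Q-learners with constant learning rates and summable experimentation, when payoffs carry additive unbounded shocks. The results cover every finite game with a *threat point*, which for two players is a pure saddle point of the weighted payoff difference. With small Laplace shocks whose correlation across players is strictly between one half and one, play concentrates on the weighted egalitarian bargain from the threat point, whatever the initial Q-values. For identical learners in symmetric Bertrand markets with homogeneous or logit demand, this is the joint-profit maximum. If instead the correlation is below one half, or the shocks are normal and imperfectly correlated, and the threat point is strict, then one player best responds and all others take their threat actions. For identical learners in a symmetric Cournot market whose grid contains the Walrasian quantity, the threat action is that quantity.

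## 1. Introduction

Most exact results on the long-run behavior of Q-learning in games assume that profits are deterministic and that the algorithms never stop experimenting. Yet profits are noisy, and in simulations such as those of Calvano et al. (2020) experimentation dies out exponentially. In this paper I show that these two features together give a closed-form prediction in a class of games that includes differentiated Bertrand competition with any number of firms.

The learners are standard. Each keeps one Q-value per action, usually takes the action with the highest value, and updates that value from her own realized payoff at a constant rate. She does not observe her rivals or condition on past play. Her payoff is the payoff of a finite game plus an unbounded shock, with one component common to all players and one private.

The prediction is stated in terms of a *threat point*. This is a profile $d$ such that, whenever some players deviate from it, one of the deviators has the smallest gain over $d$. Gains are divided by weights that depend only on the learning rates and discount factors. For games with a threat point, Theorem 1 gives the following, from any initial Q-values.

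- If the shocks are small and Laplace, with correlation strictly between $1/2$ and $1$, then play at late dates maximizes the smallest weighted gain over all profiles, with probability close to one. The learners act as if they had chosen optimal threats and then bargained.
- If the correlation is below $1/2$ and the threat point is strict, they maximize the same objective over unilateral deviations from $d$ only. The same holds for imperfectly correlated normal shocks of any size.

In the first case the players cooperate in every prisoner's dilemma, and any number of identical firms facing logit demand maximize industry profit. In the second they defect in every prisoner's dilemma, and an oligopoly can be more competitive than its Nash equilibrium.

The reason is that the Q-values of unused actions work as a reservation payoff. A player abandons her action when a loss pushes its value below the next best, and each such switch lowers her reservation payoff. The player closest to her reservation payoff is the most likely to make this concession. Threat actions prevent anyone from conceding much more than the others, so reservation payoffs line up with the payoffs at $d$. The most durable profile is then the one that maximizes the smallest gain. The correlation decides which profiles are visited, because it determines whether extreme losses hit the players together or one at a time.

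The starting point is Dolgopolov (2024), who extends Waltman and Kaymak (2008) and characterizes the stochastically stable states of memoryless learners in a deterministic prisoner's dilemma. His proof routes all states through a central Nash state. The 2021 version of his paper proposes Bertrand competition as the next step and notes that this argument can fail with differentiated products. Xu and Zhao (2026) prove that persistent uniform experimentation selects Nash equilibrium in two-player Bertrand-style games, and report an extension to Cournot and smooth Bertrand competition. Without experimentation, every symmetric profile of their games can be absorbing. Liu, Xu and Zhao (2026) add one period of memory to the prisoner's dilemma and give conditions for a positive long-run frequency of cooperation. Under fast decay of experimentation their outcome depends on the sample path. Banchio and Mantegazza (2022) obtain cooperative cycles in a continuous-time approximation.

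My perturbation is different from the one in these papers, so I neither contradict their results nor solve their deterministic models. I keep Dolgopolov's idea of a central state, but the center is now the threat point. The selection of the most durable profile parallels the one-shot deviation principle of Newton and Sawa (2015).

Among studies with payoff noise, the closest is Compte (2023), who uses simulations of a prisoner's dilemma to show that correlated shocks help Q-learners escape from low Q-values. Sarin and Vahid (1999) show that a single greedy learner with bounded payoffs ends at her maxmin action; see also Denrell and March (2001). To my knowledge, neither the general characterization nor the threshold $1/2$ was known.

The two outcomes themselves are classical. The first is a pure-action version of the variable-threat bargaining of Nash (1953) and Raiffa (1953), with the proportional division of Kalai (1977). The second rests on the relative-payoff equilibrium of Schaffer (1989), which Vega-Redondo (1997) obtains from imitation. Bergin and Bernhardt (2004) contrast imitation with learning from one's own experience, which leads to collusion in their model. Here both outcomes arise from own experience alone. Efficiency is also known for rules with explicit aspirations or moods (Karandikar et al., 1998; Marden et al., 2014). The proof borrows the blocking method of extreme value theory (Leadbetter et al., 1983).

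Section 2 sets out the model, Section 3 proves the characterization, and Section 4 applies it. Section 5 discusses its limits.

## 2. Preliminaries

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $\pi_i$ on $A=\prod_iA_i$.

### 2.1. Learning dynamics

In period $t=0,1,\dots$ the players choose a profile $a_t$, and player $i$ receives $\pi_i(a_t)-\sigma\xi_{t,i}$, where $\sigma>0$. She updates only the value of the action she took:

$$
Q_{t+1,i}(a_{t,i})=(1-\alpha_i)Q_{t,i}(a_{t,i})+\alpha_i\Big[\pi_i(a_t)-\sigma\xi_{t,i}+\gamma_i\max_bQ_{t,i}(b)\Big].\tag{1}
$$

The learning rates $\alpha_i\in(0,1]$, the discount factors $\gamma_i\in[0,1)$ and the real initial Q-values are arbitrary and fixed. Put $\kappa_i=\alpha_i(1-\gamma_i)$ and $r_i=1-\kappa_i$.

A player's *greedy* action is the one with the highest Q-value, with ties broken by a fixed order. She *experiments* when she takes another action.

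**Assumption 1.** The probability that some player experiments in period $t$ is at most $\beta_t$, where $(\beta_t)$ does not depend on $\sigma$ and $\sum_t\beta_t<\infty$.

This includes exponentially decaying $\varepsilon$-greedy rules and purely greedy play.

### 2.2. Payoff shocks

Let

$$
\xi_{t,i}=\sqrt\rho\,\zeta_t+\sqrt{1-\rho}\,\eta_{t,i}.
$$

All the $\zeta_t$ and $\eta_{t,i}$ are independent and identically distributed. Those of period $t$ are independent of the history and of $a_t$. Thus $\rho$ is the correlation between two players' shocks. I consider three cases.

- **Case I.** The components have the Laplace density $e^{-|x|}/2$, and $1/2<\rho<1$.
- **Case II.** The components have the Laplace density, and $0\le\rho<1/2$.
- **Case III.** The components are standard normal, and $0\le\rho<1$.

The *weight* of player $i$ is $w_i=\kappa_i$ in Cases I and II, and $w_i=\sqrt{\kappa_i/(2-\kappa_i)}$ in Case III. Shocks whose scale differs across players are covered by rescaling each player's payoffs.

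### 2.3. Threat points

Given a profile $d$, define the weighted gains and their minimum by

$$
g_i(a)=\frac{\pi_i(a)-\pi_i(d)}{w_i},\qquad h(a)=\min_i g_i(a).
$$

**Definition 1.** The profile $d$ is a *threat point* if at every $a\ne d$ some player $j$ with $a_j\ne d_j$ has $g_j(a)=h(a)$. It is *strict* if, in addition, a player who deviates alone is the only one to attain the minimum.

**Definition 2.** In Case I let $\mathcal A=A$. In Cases II and III let $\mathcal A$ consist of the profiles that differ from $d$ in at most one coordinate. The *selected set* is

$$
\mathcal S=\arg\max_{a\in\mathcal A}h(a).
$$

At a threat point, $h(a_j,d_{-j})=g_j(a_j,d_{-j})$. So in Cases II and III, $\mathcal S$ consists of the profiles in which a player with the largest weighted gain from deviating plays a best response, and the others stay at $d$. If $d$ is a strict Nash equilibrium, this gives $\mathcal S=\{d\}$.

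The first lemma shows that $\mathcal S$ does not depend on which threat point is used.

**Lemma 1.** *If $d$ and $d'$ are threat points, then $(\pi_i(d')-\pi_i(d))/w_i$ is the same for all $i$. If $d$ is strict, then $d'=d$.*

*Proof.* Measure $g$ from $d$, and let $D$ be the set of players who maximize $g_i(d')$. Suppose that $D$ omits someone. Let $a$ agree with $d'$ on $D$ and with $d$ elsewhere. Since $d$ is a threat point, some $j\in D$ minimizes $g_i(a)$; if $a=d$, everyone does. Likewise, some $k\notin D$ minimizes $g_i(a)-g_i(d')$. Hence $g_j(d')-g_k(d')\le g_j(a)-g_k(a)\le0$, a contradiction.

The minimizing players at any profile are therefore the same under $d$ and $d'$. If $d$ is strict and $d'_j\ne d_j$, then $j$ is the only minimizer at $(d'_j,d_{-j})$. This is impossible if that profile is $d'$, where all players tie. It is also impossible otherwise, because $j$ does not deviate from $d'$. ∎

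## 3. General results

Fix a threat point $d$, strict in Cases II and III. I study play at date $T$ along an arbitrary sequence of pairs $(\sigma,T)$ such that

$$
\sigma\to0\ \text{ and }\ \sigma\log T\to\infty\quad\text{(Cases I, II)},\qquad\quad \sigma\text{ is fixed and }T\to\infty\quad\text{(Case III)}.\tag{2}
$$

An event holds *with high probability* if its probability tends to one. Inequalities are asserted far enough along the sequence, and constants do not vary along it.

Define a level $H$ and a scale $\lambda$ as follows.

- In Cases I and II, $H=\log T$ and $1/\lambda=\sigma\max\{\sqrt\rho,\sqrt{1-\rho}\}$.
- In Case III, a standard normal variable exceeds $\sqrt H$ with probability $1/T$, and $\lambda=\sqrt H/\sigma$. Here $H\sim2\log T$.

In all cases $\lambda\to\infty$ and $\lambda=o(\log T)$. Put

$$
G=\max_{i,a}|g_i(a)|,\qquad K=4G+7,\qquad \phi_i=\lambda\sigma\kappa_i/w_i .
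$$

It is convenient to measure Q-values downward. The *depth* of action $b$ is

$$
U_{t,i}(b)=\frac{\lambda}{w_i}\big[\pi_i(d)-(1-\gamma_i)Q_{t,i}(b)\big].
$$

The greedy action has the smallest depth, denoted $m_{t,i}$. The other actions and their depths are *stored*. The smallest stored depth is the player's *threshold* $u_{t,i}$. By (1), the new depth of the action played in period $t$ is

$$
Y_{t,i}=(1-\alpha_i)U_{t,i}(a_{t,i})+\alpha_i\gamma_im_{t,i}-\kappa_i\lambda g_i(a_t)+\phi_i\xi_{t,i}.\tag{3}
$$

Under greedy play this becomes

$$
Y_{t,i}=r_im_{t,i}-\kappa_i\lambda g_i(a_t)+\phi_i\xi_{t,i},\qquad m_{t+1,i}=\min\{Y_{t,i},u_{t,i}\}.\tag{4}
$$

The player *switches* in period $t$ if $Y_{t,i}>u_{t,i}$; equality has probability zero. She then moves to her stored action of smallest depth, and the stored depth $u_{t,i}$ is replaced by the larger number $Y_{t,i}$. Under greedy play, therefore, neither her threshold nor the number of her stored depths at or above a given level can fall.

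### 3.1. Large shocks

Let $L=\lceil(\log T)^2\rceil$. For $t\ge L$, the effect of recent shocks on depth is

$$
Z_{t,i}=\phi_i\sum_{l=0}^{L-1}r_i^l\,\xi_{t-l,i}.
$$

Call a nonempty set $D$ of players *admissible* if Case I holds or if $D$ is a singleton. For such $D$ and $v\in\{1,3,5\}$, put

$$
V(x,D,v)=\{z\in\mathbb R^n:\ x+v<z_i<x+v+1\text{ for }i\in D,\ \ z_i\le x\text{ for }i\notin D\}.
$$

The correlation matters only through the next lemma.

**Lemma 2.** *There are constants $\chi\in(0,1/4)$ and $c_1,c_2>0$ with the following properties.*

*(i) Suppose that $s\ne t$, or that $s=t$, $i\ne j$ and Case II or III holds. Then*

$$
\Pr\big(Z_{s,i}>(1-\chi)H,\ Z_{t,j}>(1-\chi)H\big)\le T^{-1-\chi}.
$$

*(ii) If $|x-H|\le K\lambda$ and $D$ is admissible, then*

$$
\Pr(Z_{t,i}>x)\le c_2e^{H-x}/T,\qquad \Pr\big(Z_t\in V(x,D,v)\big)\ge c_1e^{H-x}/T .
$$

*Proof.* Let $r=\max_ir_i<1$.

(i) In Cases I and II, $Z_{s,i}+Z_{t,j}$ is a combination of independent Laplace variables. The coefficients are nonnegative and their sum of squares is bounded. If $s\ne t$, each coefficient is at most $1+r$. If $s=t$ and $i\neq j$ in Case II, each is at most $\max\{1,2\sqrt{\rho/(1-\rho)}\}$. Both bounds are below 2.

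A Laplace variable has moment generating function $1/(1-y^2)$ for $|y|<1$. Hence $\mathbb E\exp(\theta(Z_{s,i}+Z_{t,j}))$ is uniformly bounded for some $\theta>1/2$. By Markov's inequality the probability is $O(T^{-2\theta(1-\chi)})$, which suffices for small $\chi$.

In Case III, $Z_{t,i}$ is normal with variance $H(1-r_i^{2L})$. If $s<t$, the part of $Z_{t,j}$ determined by period $s$ has variance at most $r^2H$. If $s=t$ and $i\ne j$, only the common components are shared, and each of them has variance at most $\rho H$. So the covariance is at most $\bar\rho H$, where $\bar\rho=\max\{r,\rho\}<1$. The normal tail bound for the sum gives

$$
\exp\big(-(1-\chi)^2H/(1+\bar\rho)\big)=T^{-2(1-\chi)^2/(1+\bar\rho)+o(1)},
$$

which again suffices.

(ii) In Cases I and II write $Z_{t,i}=\omega+R$, where $\omega=\zeta_t$ in Case I and $\omega=\eta_{t,i}$ in Case II. The remainder $R$ is independent of $\omega$, and its coefficients are bounded away from 1. Thus $\mathbb Ee^R$ and $\mathbb ER^2$ are bounded. Since $\Pr(\omega>y)\le e^{-y}$ for all real $y$, we get $\Pr(Z_{t,i}>x)\le e^{-x}\mathbb Ee^R$. This is the upper bound, because $e^H=T$.

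For the lower bound in Case I, require that $\zeta_t\in[x,x+1]$ and that the contributions of past shocks to all coordinates be bounded by a large constant. This has probability at least a constant times $e^{-x}$. Given these variables, $Z_t\in V(x,D,v)$ holds if each $\sqrt{(1-\rho)/\rho}\,\eta_{t,i}$ falls in a specified unit interval within a bounded range. That has probability bounded away from zero.

In Case II, conditioning on $R$ in a bounded range shows that $\Pr(x+v<Z_{t,i}<x+v+1)$ is at least a constant times $e^{H-x}/T$.

In Case III, Mills' ratio shows that $H^{-1/2}e^{-H/2}$ is of order $1/T$. For $|y|\le K\lambda+6$, the density and the upper tail of $Z_{t,i}$ at $H+y$ are both within constant factors of $H^{-1/2}\exp(-H/2-y-y^2/(2H))$. As $y^2/H$ is bounded, both are of order $e^{-y}/T$. This gives the upper bound, and the same interval estimate as in Case II.

Finally, in Cases II and III, subtract the probability that a second coordinate also exceeds $x$. By (i) it is at most $nT^{-1-\chi}$, which is negligible against $e^{H-x}/T=T^{-1+o(1)}$. ∎

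Divide time into blocks $k=0,1,\dots$ of length $B=\lceil\sqrt T\rceil$. Date $T$ lies in block $M=\lfloor T/B\rfloor$. Call period $t$ *large* if $\max_iZ_{t,i}>H-K\lambda$.

The *mark* $z^k$ is the vector $Z_t$ at the first large period of block $k$ that is not among its first $L$ periods. If there is none, all coordinates of $z^k$ are $-\infty$. The marks are identically distributed, and $z^k$ is independent of the history before block $k$. Put

$$
\tau(x)=e^{H-x}/M,\qquad k_0=\lceil Me^{-(2G+4)\lambda}\rceil .
$$

**Lemma 3.** *After changing $c_1$ and $c_2$, for $|x-H|\le K\lambda$ and admissible $D$,*

$$
\Pr(z^k_i>x)\le c_2\tau(x),\qquad \Pr\big(z^k\in V(x,D,v)\big)\ge c_1\tau(x).\tag{5}
$$

*Moreover, for some constant $c_3$, the event $\Omega$ on which (a)–(d) hold has high probability.*

*(a) Nobody experiments from period $L$ on. All depths up to period $2L$ are at most $H/2$. All depths and all $\phi_i\xi_{t,i}$ up to period $2T$ are at most $c_3H$ in absolute value.*

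*(b) Up to period $2T$, none of the events in Lemma 2(i) with $|s-t|\le L$ occurs.*

*(c) None of the blocks $1,\dots,M$ contains two large periods, or a large period among its first $L$.*

*(d) For each $i$, $Z_{t,i}\le H-(2G+3)\lambda$ for all $L\le t<k_0B$, and at least $\lambda$ of the blocks $1\le k<k_0$ have $z_i^k>H-(2G+5)\lambda$.*

*Proof.* A period is large with probability $q=T^{-1+o(1)}$, and vectors $Z_t$ more than $L$ periods apart are independent. So the expected number of pairs of large periods in a block is at most

$$
n^2BLT^{-1-\chi}+B^2q^2\le T^{-1/2-\chi+o(1)}.\tag{6}
$$

The upper bound in (5) is a union bound. For the lower bound, $\Pr(z^k\in V)$ is at least $(B-L)\Pr(Z_t\in V)$ minus (6), and (6) is negligible against $\tau(x)=T^{-1/2+o(1)}$.

The first claim in (a) follows from Assumption 1. With high probability, the largest $|\phi_i\xi_{t,i}|$ is $O(H)$ over $t\le2T$ and $o(H)$ over $t\le2L$. By (3), no absolute depth exceeds the larger of the initial ones, which are $O(\lambda)$, and $G\lambda+\max_{s<t}|\phi_i\xi_{s,i}|/\kappa_i$. This proves (a).

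Condition (b) fails with probability $O(LT^{-\chi})$. Condition (c) fails with probability at most $MLq$ plus $M$ times (6). The first part of (d) fails with probability $O(e^{-\lambda})$ by Lemma 2(ii). The count in the second part is binomial, and by (5) its mean is at least a constant times $e^\lambda$. ∎

### 3.2. Switching

Let $a^k$ be the greedy profile at the start of block $k$, and put

$$
y_i^k=z_i^k-\lambda g_i(a^k),\qquad F_0=H-(G+2)\lambda .
$$

The next lemma shows that after block $k_0$ the process is driven by the independent marks, up to a small error.

**Lemma 4.** *The following hold on $\Omega$.*

*(i) At the start of block $k_0$, all stored depths lie between $H-(3G+6)\lambda$ and $F_0$.*

*(ii) In each block $k_0\le k\le M$, switches can occur only in its large period $t$, and then $|Y_{t,i}-y_i^k|<1/4$ for all $i$. In Cases II and III, at most one player switches.*

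*Proof.* Fix a player and drop her index. Let $2L\le t\le2T$ and $1\le l\le L$. Iterating (4) gives

$$
Y_t\le r^lm_{t-l+1}+\sum_{j=0}^{l-1}r^j\big(\phi\xi_{t-j}-\kappa\lambda g(a_{t-j})\big),\tag{7}
$$

with equality if she does not switch in periods $t-l+1,\dots,t-1$. Take $l=L$. Since $r^LH\to0$, condition (a) gives

$$
Y_t\le Z_t+G\lambda+o(1).\tag{8}
$$

Together with (a) and (d), this proves the upper bound in (i).

For the lower bound, I claim that at a large period

$$
Y_t\ge Z_t-G\lambda-\big((1-\chi)H-u_{t-L}\big)^+-o(1).\tag{9}
$$

If she has not switched in the preceding $L-1$ periods, this follows from equality in (7) with $l=L$. Otherwise let her last switch be in period $t-l$. Then (7) is an equality and $m_{t-l+1}=u_{t-l}\ge u_{t-L}$. The shock terms in (7) sum to $Z_t-r^lZ_{t-l}+o(1)$. By (b), $Z_{t-l}\le(1-\chi)H$, and (9) follows.

Put $x^*=H-(3G+6)\lambda$, and consider the periods that produce the marks in the second part of (d). They are more than $L$ apart. If her threshold is at least $u$ at $L$ periods before one of them, then (9) gives

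$$
Y_t\ge u':=\min\{x^*,\,u+\chi H/2\}.
$$

Unless her threshold is already at least $u'$, she switches, and one more of her stored depths becomes at least $u'$. After $|A_i|$ such periods all of them are. Her threshold starts at $-c_3H$ or above, so a bounded number of repetitions brings it to $x^*$. Condition (d) supplies $\lambda\to\infty$ such periods, which proves (i).

From block $k_0$ on, a switch requires $Y_t>x^*$. By (8), the switching player then has $Z_t>H-K\lambda$. Hence switches occur only in large periods, and by (b) only one player can switch in Cases II and III. By (c), the profile equals $a^k$ and nobody switches during the $L$ periods before the large period of block $k$. Equality in (7) with $l=L$ now gives $Y_t=Z_t-\lambda g(a^k)+o(1)$. ∎

### 3.3. Passing through the threat point

Fix $a^*\in\mathcal S$. The main step is to show that, however unequal the thresholds are, the process has a fixed chance of aligning them and reaching $a^*$ before the largest stored depth has grown by more than a constant.

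Take a level $F\in[F_0,H+\lambda]$. Call block $k$ *deep* if $\max_iy_i^k>F$. Call a stored action *shallow* if its depth is below $F+1/2$, and *placed* otherwise. At the start of each block, prescribe a pair $(D,v)$ by the following rules.

1. If $a^k\ne d$, choose $j$ with $a_j^k\ne d_j$ and $g_j(a^k)=h(a^k)$. Let $D=\{j\}$. Let $v=3$ if $a^k_j=a^*_j$, and $v=5$ otherwise.
2. If $a^k=d$ and some player $j$ has a shallow action, let $D=\{j\}$ and $v=1$.
3. If $a^k=d$ and nobody has a shallow action, let $D=\{i:a^*_i\ne d_i\}$ and $v=5$.

Rule 1 is available because $d$ is a threat point. The set in rule 3 is admissible or empty because $a^*\in\mathcal A$. A block *conforms* if $y^k\in V(F,D,v)$.

Let $J=1+\sum_i|A_i|$. An *attempt at level $F$* is a run of consecutive blocks that starts at a stopping time and ends as follows. It *fails* at the first deep block that does not conform. It *succeeds* if, before that, a block conforms to rule 3 or $J$ deep blocks have conformed. If $a^*=d$, it succeeds as soon as rule 3 would apply.

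**Lemma 5 (Reaching $a^*$).** *There are constants $p,c_4>0$ such that every attempt that starts at or after block $k_0$ ends almost surely and has the following properties.*

*(i) Given the history at its start, it succeeds with probability at least $p$.*

*(ii) The probability that it contains a block with $\max_iz_i^k>F+\lambda h(a^k)+\sqrt\lambda$ is at most $c_4e^{-\sqrt\lambda}$.*

*(iii) On $\Omega$, if it starts with all stored actions shallow and succeeds by the end of block $M$, then it ends at the profile $a^*$ with all thresholds above $F$.*

*Proof.* (i) Condition on the history before block $k$, and put $x=F+\lambda h(a^k)$. Both $x$ and $x+\sqrt\lambda$ lie in the range of (5). A deep block has $\max_iz_i^k>x$, so its probability is at most $nc_2\tau(x)$.

Every player in the prescribed set $D$ has $g_i(a^k)=h(a^k)$; in rules 2 and 3 this is because all gains vanish at $d$. Hence $z^k\in V(x,D,v)$ implies that the block conforms, and in particular that it is deep. This has probability at least $c_1\tau(x)$.

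It follows that another deep block occurs almost surely. Summing over its possible dates shows that it conforms with probability at least $c_1/(nc_2)$. Take $p=(c_1/(nc_2))^J$.

(ii) By (5), the conditional probability of such a block is at most $(nc_2/c_1)e^{-\sqrt\lambda}$ times the conditional probability of a deep block. Sum over the blocks of the attempt, of which at most $J$ are deep.

(iii) Use Lemma 4(ii). Call a switch *prescribed* if it is made by a member of $D$ in a conforming block. Any other switch has $Y_{t,i}<F+1/4$, so it moves the player to a shallow action and leaves a shallow action behind. Thus actions are placed only by prescribed switches. Until rule 3 applies, the depth of a placed action of player $i$, minus $F$, lies in

$$
\big(\tfrac34,\tfrac94\big)\ \text{ for }d_i,\qquad \big(\tfrac{11}4,\tfrac{17}4\big)\ \text{ for }a^*_i\text{ if }a^*_i\ne d_i,\qquad \big(\tfrac{19}4,\tfrac{25}4\big)\ \text{ for any other action.}\tag{10}
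$$

Suppose a block conforms to rule 1. The action $d_j$ is stored at a depth below $F+9/4$, so player $j$ switches. She places her current action and moves either to $d_j$ or to a shallow action.

Suppose a block conforms to rule 2. Then player $j$ switches, places $d_j$, and moves to a shallow action.

So a placed action other than a threat action is never resumed before rule 3 applies. Hence at most $\sum_i(|A_i|-1)$ blocks conform to rule 1.

Once $d_j$ is placed, player $j$ can return to it only when she has no shallow action, and only by a prescribed switch, which places the action she leaves. She then has no shallow action and stays at $d_j$ until rule 3 applies. Hence at most $n$ blocks conform to rule 2.

Together these are fewer than $J$ blocks, so a successful attempt reaches rule 3. At that moment the profile is $d$, and every other action is placed as in (10). If $a^*=d$, the claim follows. Otherwise, in the final block each $i\in D$ has $Y_{t,i}>F+19/4$. She switches to $a_i^*$, her stored action of smallest depth. Nobody else switches, and all stored depths exceed $F$. ∎

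### 3.4. Long-run outcomes

**Theorem 1.** *Let Assumption 1 hold, and let the game have a threat point, strict in Cases II and III. Fix any initial Q-values.*

*(i) In Cases I and II, for every $\nu>0$ there is $\Lambda$ such that*

$$
\Pr(a_T\in\mathcal S)\ge1-\nu\qquad\text{whenever }\sigma\le1/\Lambda\text{ and }T\ge e^{\Lambda/\sigma}.
$$

*(ii) In Case III, for every $\sigma>0$, $\Pr(a_T\in\mathcal S)\to1$ as $T\to\infty$.*

*Proof.* It suffices to show that $a_T\in\mathcal S$ with high probability along every sequence (2).

Let $h^*=h(a^*)$, which lies in $[0,G]$ because $h(d)=0$. Put $F^*=H-\lambda h^*$. Choose $\epsilon\in(0,1/10]$ such that $h\le h^*-10\epsilon$ on $\mathcal A\setminus\mathcal S$. In Cases II and III, use strictness to require also that

$$
g_i(a)\ge h(a)+10\epsilon\quad\text{whenever }a\in\mathcal A\setminus\{d\}\text{ and }a_i=d_i.\tag{11}
$$

Starting at block $k_0$, run attempts one after another at the levels $F_j=F_0+j\sqrt\lambda$, $j=0,1,\dots$, for as long as $F_j\le H+\lambda$. There are $O(\sqrt\lambda)$ of them. Put $\Delta=\lceil Me^{-5\epsilon\lambda}\rceil$.

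*Step 1: events of high probability.* By Lemma 5(i), Lemma 5(ii) and union bounds, the following hold with high probability.

(A) In every block of attempt $j$, and for all $i$, $\;y_i^k\le F_{j+1}-\lambda\big(g_i(a^k)-h(a^k)\big)$.

(B) Every $\lfloor\epsilon\sqrt\lambda\rfloor$ consecutive attempts include a success.

By the upper bound in (5), so do the following.

(C) $z_i^k\le H+\epsilon\lambda-1$ for all $i$ and all $k\le M$.

(D) $z_i^k\le H-3\epsilon\lambda-1$ for all $i$ and all $M-\Delta\le k\le M$.

Next, if $h(a^k)\le\bar h$ and $|F+\lambda\bar h-H|\le K\lambda$, then $\max_iy_i^k>F$ has conditional probability at least $c_1\tau(F+\lambda\bar h)$. The probability that $l$ given consecutive blocks all have $h(a^k)\le\bar h$ and $\max_iy_i^k\le F$ is therefore at most $\exp(-c_1l\,\tau(F+\lambda\bar h))$. Taking $\bar h=G$, $h^*$ and $h^*-10\epsilon$ in turn gives three more events of high probability.

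(E) Some block in $[k_0,M/4)$ has $\max_iy_i^k>F_0+\lambda$.

(F) If all blocks in $[M/4,M/2)$ start in $\mathcal A$, one of them has $\max_iy_i^k>F^*-\epsilon\lambda$.

(G) If all blocks in $[M-\Delta,M)$ start in $\mathcal A\setminus\mathcal S$, one of them has $\max_iy_i^k>F^*+3\epsilon\lambda$.

Indeed, the three values of $l\tau$ are of order $e^\lambda$, $e^{\epsilon\lambda}$ and $e^{2\epsilon\lambda}$. The rest of the proof is deterministic, on the intersection of $\Omega$ with (A)–(G).

*Step 2: thresholds stay aligned.* By Lemma 4 and (A), every attempt that starts by block $M$ starts with all stored actions shallow. So Lemma 5(iii) applies to each success completed by then. Thresholds never fall. By (B), up to block $M$,

$$
\text{during any attempt }j\text{ after the first success, all thresholds exceed }F_j-\epsilon\lambda.\tag{12}
$$

*Step 3: an upper bound on depth.* Let $j^*$ be the first successful attempt with $F_{j^*}\ge F^*+\epsilon\lambda$. By (B) it exists, and $F_{j^*+1}\le F^*+3\epsilon\lambda$.

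Suppose that it ends before block $M$ starts. The profile is then $a^*$, and all thresholds exceed $F^*+\epsilon\lambda$. Since $g_i(a^*)\ge h^*$, a further switch requires $z_i^k>H+\epsilon\lambda-1/4$. This is excluded by (C), so $a_T=a^*$.

I may therefore assume that each of the blocks $k_0,\dots,M$ belongs to an attempt $j\le j^*$. By (A),

$$
y_i^k\le F^*+3\epsilon\lambda\qquad\text{for all }i\text{ and all }k_0\le k\le M.\tag{13}
$$

*Step 4: play stays in $\mathcal A$.* By (A) and (B), no $y_i^k$ exceeds $F_0+\epsilon\lambda$ until the first success is complete. By (E), it is complete before block $M/4$. It leaves the profile at $a^*\in\mathcal A$.

In Case I there is nothing more to show. In Cases II and III, only one player switches at a time, so play cannot leave $\mathcal A$ from $d$. To leave it from $a^k\ne d$, a player with $a_i^k=d_i$ must switch. But during attempt $j$, (A) and (11) give

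$$
y_i^k\le F_{j+1}-10\epsilon\lambda<F_j-\epsilon\lambda-1 .
$$

By (12), she does not switch. Hence $a^k\in\mathcal A$ for all $M/4\le k\le M$.

*Step 5: play at date $T$.* By (F) and (A), some block in $[M/4,M/2)$ belongs to an attempt $j$ with $F_{j+1}>F^*-\epsilon\lambda$. By (12), all thresholds exceed $F^*-3\epsilon\lambda$ from then on.

By (G) and (13), some block in $[M-\Delta,M)$ starts at a profile in $\mathcal S$. All gains at this profile are at least $h^*$, so a switch requires $z_i^k>H-3\epsilon\lambda-1/4$. This is excluded by (D) through the end of block $M$. Hence $a_T\in\mathcal S$. ∎

## 4. Prisoner's dilemma and oligopoly

To apply Theorem 1, one only has to find a threat point. I begin with two players.

**Proposition 1.** *Let $n=2$. A profile is a (strict) threat point if and only if it is a (strict) pure saddle point of $\pi_1/w_1-\pi_2/w_2$, with player 1 maximizing. If $\kappa_1=\kappa_2$, every exact potential game has a threat point.*

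*Proof.* Definition 1 places no restriction on profiles at which both players deviate. At unilateral deviations it requires $g_1(a_1,d_2)\le g_2(a_1,d_2)$ and $g_2(d_1,a_2)\le g_1(d_1,a_2)$. These are the saddle point inequalities, and the two notions of strictness agree.

In an exact potential game, $\pi_1=\Phi+f_2(a_2)$ and $\pi_2=\Phi+f_1(a_1)$ for some functions $\Phi,f_1,f_2$. So $\pi_1-\pi_2=f_2(a_2)-f_1(a_1)$, and a saddle point is obtained by minimizing each $f_i$. ∎

For symmetric games, this separability argument appears in Duersch et al. (2012). With $\kappa_1=\kappa_2$, the proposition covers asymmetric Cournot duopoly with linear demand and arbitrary costs, on arbitrary grids. It also covers linear differentiated Bertrand duopoly with constant marginal costs and equal cross-price effects. The threat point is strict whenever the $f_i$ have unique minimizers.

Now take a prisoner's dilemma, with cooperation $C$, defection $N$, and $\pi_{NC}>\pi_{CC}>\pi_{NN}>\pi_{CN}$.

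**Corollary 1.** *In every prisoner's dilemma, and for all learning rates and discount factors, Theorem 1 applies with $\mathcal S=\{(C,C)\}$ in Case I and $\mathcal S=\{(N,N)\}$ in Cases II and III.*

*Proof.* Let $d=(N,N)$. A lone cooperator has a negative gain and her opponent a positive one, so $d$ is a strict threat point for all weights. The function $h$ is positive at $(C,C)$, zero at $d$, and negative elsewhere. ∎

Next, let $n$ identical firms with equal $\kappa_i$ choose from a common finite grid, in one of three markets.

- **Homogeneous Bertrand.** The firms with the lowest price share demand equally. Every grid price exceeds the constant marginal cost and has positive demand. Let $d_i$ be the lowest grid price.
- **Logit Bertrand**, as in Calvano et al. (2020). With $x(p)=e^{(\bar v-p)/\mu}$ and $\mu>0$, profits are $\pi_i=(p_i-c)x(p_i)/(1+\sum_jx(p_j))$. Let $d_i$ be a common grid price that maximizes $(p-c)e^{-p/\mu}$. In Cases II and III, assume that this maximizer is unique.
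- **Cournot.** Profits are $\pi_i=P(\sum_jq_j)q_i-c(q_i)$, with $P$ strictly decreasing. Assume that the grid contains a Walrasian quantity $q^W$, that is, one that maximizes $P(nq^W)q-c(q)$ on the grid. Let $d_i=q^W$.

**Corollary 2.** *In each of these markets, and for every $n\ge2$, Theorem 1 applies with the threat point $d$.*

*(i) In Case I, every profile in $\mathcal S$ maximizes industry profit on the grid and divides it equally, in both Bertrand markets. The same holds in the Cournot market if some symmetric profile maximizes industry profit on the grid.*

*(ii) In Cases II and III, $\mathcal S$ consists of the profiles in which $n-1$ firms play $d_i$ and the remaining firm best responds. In the homogeneous Bertrand market, all firms charge the lowest price.*

*Proof.* Weights and payoffs at $d$ are equal across firms, so gains are ranked as profits are. Definition 1 holds automatically when all firms deviate. Suppose that some, but not all, do.

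With homogeneous products, the deviators earn zero and the other firms earn a positive profit. With logit demand, all profits at a given profile have the same denominator, and $d_i$ maximizes the numerator. The comparison is strict if the maximizer is unique.

In the Cournot market, let $X$ be total output. As in Vega-Redondo (1997), the profit of a firm producing $q$, minus the profit of a firm producing $q^W$, is at most

$$
\big(P(X)-P(nq^W)\big)(q-q^W).
$$

If $X\ne nq^W$, some firm deviates in the same direction as total output, and for this firm the bound is negative. This includes every unilateral deviation. If $X=nq^W$, the bound is zero for every deviator. So $d$ is a strict threat point.

Part (ii) now follows from the remark after Definition 2, since the lowest price is a strict Nash equilibrium of the homogeneous market.

For (i), $\mathcal S$ maximizes the smallest profit. Let $\Pi$ be the maximal industry profit. If a symmetric profile attains $\Pi$, then every profile in $\mathcal S$ gives each firm at least, and hence exactly, $\Pi/n$.

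It remains to find such a symmetric profile in the Bertrand markets. With homogeneous products, industry profit depends only on the lowest price. With logit demand, a profile attains $\Pi$ if and only if $\sum_i(p_i-c-\Pi)x(p_i)\ge\Pi$, and the left side is maximized by a common price. ∎

If the logit grid contains $c+\mu$, this is the threat price. It lies below the Nash price of the continuous game, whose markup is $\mu/(1-s)$ for a firm with market share $s$. With small Laplace shocks, raising the correlation past one half thus moves all but at most one firm from below the Nash price to the cartel optimum.

Exact symmetry is not needed for Theorem 1 to apply to the Bertrand markets. When the logit maximizer is unique, all the comparisons between deviating and non-deviating firms are strict in both markets. So $d$ remains a strict threat point after small changes in payoffs and learning parameters.

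## 5. Conclusion

With deterministic payoffs and persistent experimentation, cooperation in a prisoner's dilemma depends on the experimentation rule, the learning rate and a ratio of payoffs (Dolgopolov, 2024). With the shocks studied here and summable experimentation, it depends on none of these. What matters is whether the players suffer their worst losses together. In larger games the learning parameters return as bargaining weights, which increase with the learning rate and decrease with the discount factor. A designer's choice of parameters can then affect how the gains from collusion are divided.

The results have several limits. They concern very long horizons, as stochastic stability results do; in the Laplace cases the guarantee begins at a date exponential in $1/\sigma$. They depend on the tails of the shocks, which must be unbounded and must not vary with the actions. The contrast between Cases I and III shows that correlation alone does not determine the outcome. Finally, I have not treated games without a threat point, Laplace shocks with $\rho=1/2$, perfectly correlated shocks, persistent experimentation, or learners with memory.
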